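\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[margin=1.1in]{geometry}

\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Bayesian Updating with Ergodic Data and Misspecified Models:\\
A Necessary and Sufficient Condition on the Prior Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When data are dependent and every hypothesis is wrong, the posterior
probability of a set should decay exponentially, at a rate equal to its excess
Kullback-Leibler divergence. Shalizi (2009) proposed conditions for this which
tie the prior to the unknown data-generating process, and asked for an entropy
condition instead. I give an entropy condition on the prior alone. For
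hypotheses with bounded one-step log-densities and uniformly fading memory, on
a general state space, it yields the exact decay rate of every set under every
stationary ergodic process of finite divergence rate. Neither mixing nor
compactness is needed. When the memory is summable the condition is also
necessary: if it fails, the conclusion fails under every such process with
positive densities. The validity of the posterior large deviations principle is
thus independent of which of these processes generated the data. I extend the
positive result to unbounded likelihoods and to chains of growing order, and
show that no prior with full support on the Markov chains of all orders works
for every ergodic process.
\end{abstract}

\section{Introduction}

Suppose a Bayesian has a prior $\Pi_0$ on a family $\Theta$ of stochastic
processes, and sees data $X_1,X_2,\ldots$ from a process $P$ which need not
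belong to the family. The log-likelihood of a hypothesis $\theta$ falls behind
that of the truth at the Kullback-Leibler divergence rate $h(\theta)$. If
Laplace's method could be applied to Bayes's rule, the posterior $\Pi_t$ would
satisfy
\begin{equation}\label{eq:ldp}
\lim_{t\to\infty}\frac1t\log\Pi_t(A)=-J(A)\quad\text{a.s.},\qquad
J(A)\equiv\essinf_A h-\essinf_\Theta h,
\end{equation}
for every set $A$ of positive prior probability. In particular it would
concentrate, exponentially fast, on the best available hypotheses. When is this
true, and can one tell without knowing $P$?

For independent data and correct models, posterior convergence is usually
obtained from a sieve of small entropy whose complement has exponentially small
prior mass \cite{Schwartz,BSW,GGR}. Misspecified models with independent data
were studied by Berk \cite{Berk}, and non-parametrically in \cite{KV,RSM}; here
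convergence can fail even with countably many hypotheses \cite{GL}. Large
deviations principles for particular priors appear in \cite{Papangelou,GO}.

Shalizi \cite{Shalizi} treated dependence and misspecification together. His
main results, Theorems 3 and 4, assert concentration and Eq.~\ref{eq:ldp} under
asymptotic equipartition and three further assumptions, numbered 5--7. These
ask for a sieve on which the log-likelihoods converge uniformly, and quickly
enough, under $P$. He doubted that conditions on the prior alone could suffice,
and posed the problem of replacing his Assumption 6 by a metric entropy
condition.

Later general results either keep a condition involving $P$ or assume
compactness. McGoff, Mukherjee and Nobel \cite{MMN} and Su and Mukherjee
\cite{SM} allow any ergodic data and general losses, but need a compact
parameter space; \cite[Remark 2.2]{SM} suggests that a tail condition on the
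prior might replace this. Mildner \cite{Mildner} found gaps in the proofs of
\cite{Shalizi}, gave a counterexample to its theorem on rates, and proved
consistency and contraction theorems on arbitrary hypothesis spaces. These
assume an almost-sure bound, under $P$, on the prior mass of the hypotheses
whose likelihood is too high \cite[Eq.~3.14]{Mildner}. Such conditions are hard
to check from ergodicity alone, because the ergodic theorem has no rate.

This paper solves Shalizi's problem for stationary ergodic data. Let
$H(\epsilon,s)$ be the logarithm of the number of $\epsilon$-balls needed to
cover all but $e^{-s}$ of the prior, in an $L^1$ metric which does not involve
$P$. The condition is that $H(\epsilon,s)=o(s)$ for each $\epsilon$.

For hypotheses with bounded one-step log-densities and uniformly fading memory,
this condition implies Eq.~\ref{eq:ldp} for all sets at once, under every
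stationary ergodic $P$ with finite divergence rate (Theorem~\ref{thm:suff}).
With summable memory there is a converse: if the condition fails, then
Eq.~\ref{eq:ldp} fails for some set under \emph{every} such $P$ with positive
densities (Theorem~\ref{thm:nec}). In this setting, therefore, any other
condition ensuring Eq.~\ref{eq:ldp} for all sets implies this one, even if it
is tailored to $P$. A variant of the condition handles Markov hypotheses with
unbounded densities, and, under absolute regularity with no rate, chains of
unbounded order (Theorem~\ref{thm:unb}). Some restriction on memory or mixing
has to stay: on the model class of Shalizi's own example, no fully supported
prior works for all ergodic processes (Theorem~\ref{thm:mem}).

Several of the tools are borrowed. The lower bound on the integrated
likelihood, and the treatment of the complement of the sieve, come from
\cite{BSW,Shalizi}. The upper bound starts from the observation that a finite
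divergence rate gives $P$ conditional densities given its whole past.
Subtracting a martingale and averaging those densities is Gy\"orfi's method for
density estimation \cite{Gyorfi}; without them, that problem has no solution
\cite{AN}. The converse uses a version of Gordin's martingale approximation
\cite{Gordin} which is uniform over hypotheses, and a Sudakov-type lower bound
for exponential averages of martingales. Lower bounds of this type are known
for Gaussian processes \cite{CR}; the one needed here is proved directly.

\section{Preliminaries and Notation}

Observations take values in a standard Borel space $\Xi$ with a reference
probability measure $\mu$. Throughout, $P$ is a stationary ergodic measure on
$\Xi^{\mathbb Z}$, with shift $T$, expectation $\E$, and
$\F_i=\sigma(X_{-\infty}^i)$. Only $X_1^t$ is observed at time $t$. Logarithms
are natural, and all sets are measurable.

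A hypothesis $\theta$ is given by strictly positive one-step densities
$f_\theta(x|w)$ with respect to $\mu$, where $w$ is the finite word seen so
far. They are jointly measurable, and their product is the likelihood
$f_\theta(x_1^t)$. Let $v_j(\theta)$ be the supremum of
$|\log f_\theta(x|w)-\log f_\theta(x|w')|$ over all $x$ and all words $w,w'$
ending in the same $j$ symbols. I assume $v_j(\theta)\to0$ for each $\theta$,
so that $f_\theta(x|w)$ extends to infinite pasts. A Markov chain of order $k$
has $v_j(\theta)=0$ for $j\ge k$. Put
\[
\ell_i(\theta)=\log f_\theta(X_i|X_{-\infty}^{i-1}),\qquad
h(\theta)=\E\,D\big(P(X_1\in\cdot\,|\F_0)\,\big\|\,f_\theta(\cdot|X_{-\infty}^0)\mu\big).
\]
This is the conditional form of the divergence rate \cite{Barron}. Write
$h(A)=\essinf_A h$, with respect to $\Pi_0$, so that $J(A)=h(A)-h(\Theta)$.

If $h(\theta)<\infty$ for some $\theta$, then $X_1$ has a conditional density
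$p(x|w)$ given its infinite past. Fix a version which is a probability density
for every $w$. Conditional expectations given $\F_i$ are computed by
integrating against $p$, so they are defined everywhere and measurable in
$\theta$. With $p_i=p(X_i|X_{-\infty}^{i-1})$ and
$\Pi_0(gA)=\int_A g\,d\Pi_0$, set
\[
r_i(\theta)=\frac{e^{\ell_i(\theta)}}{p_i},\qquad
R_t(\theta)=\frac{f_\theta(X_1^t)}{p_1\cdots p_t},\qquad
\Pi_t(A)=\frac{\Pi_0(R_tA)}{\Pi_0(R_t)}.
\]
The $p_i$ cancel, so $\Pi_t$ is the ordinary posterior. We have $\E r_1\le1$,
$\E R_t\le1$ and $h(\theta)=-\E\log r_1(\theta)$. Birkhoff's theorem gives
\begin{equation}\label{eq:aep}
t^{-1}\log R_t(\theta)\to-h(\theta)\quad\text{a.s., for each }\theta .
\end{equation}
I will often use the following consequence of Markov's inequality and the
Borel-Cantelli lemma:
\begin{equation}\label{eq:mb}
\text{if }Q_t\ge0\text{ and }\E Q_t\le1,\text{ then }Q_t\le t^2\text{ eventually, a.s.}
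\end{equation}

\subsection{Example}

Let $\Xi=[0,1]$ with Lebesgue measure, and draw a first-order chain as follows.
Choose a resolution $n$ with probability $\pi_n$, and cut the unit square of
pairs $(w,x)$ into $n^2$ equal squares. Give each square an independent
coefficient $a$, uniform on $[-1/2,1/2]$. Let $f_\theta(x|w)$ equal $1+a$ on
the half of the square where $x$ is smaller, and $1-a$ on the other half. The
first observation is uniform. The question is how quickly $\pi_n$ must decay.

\subsection{Assumptions}

The first assumption is Assumption 4 of \cite{Shalizi}. Without it $J$ is
undefined.

\begin{assumption}\label{as:fin}
$h(\Theta)<\infty$.
\end{assumption}

The next two make no reference to $P$.

\begin{assumption}\label{as:mod}
There are constants $B\ge1$ and $v_j\to0$ such that $|\log f_\theta|\le B$ and
$v_j(\theta)\le v_j$ for all $\theta$ and $j\ge0$.
\end{assumption}

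This covers all Markov chains of a given order with $|\log f_\theta|\le B$, with
no smoothness required. It also covers hidden Markov models whose transition
and emission densities lie between fixed positive constants, for which $v_j$ is
geometric by filter forgetting \cite[ch.~4]{CMR}. Define the pseudo-metric
\[
d(\theta,\theta')=\int|\ell_0(\theta)-\ell_0(\theta')|\,d\mu^{\mathbb Z}.
\]
Let $H(\epsilon,s)$ be the logarithm of the least number of closed $d$-balls of
radius $\epsilon$ whose union has prior probability at least $1-e^{-s}$. It is
finite, since $L^1(\mu^{\mathbb Z})$ is separable.

\begin{assumption}\label{as:ent}
For every $\epsilon>0$, $H(\epsilon,s)/s\to0$ as $s\to\infty$.
\end{assumption}

{\em Comment:} This says that there are sieves with entropy $o(t)$ whose
complements have mass at most $e^{-\beta t}$. Rescaling $t$ shows that the
value of $\beta>0$ is immaterial, so the requirement $\beta>2h(\Theta)$ of
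\cite{Shalizi} has no counterpart.

The last assumption is an alternative to Assumptions \ref{as:mod} and
\ref{as:ent}, with no bound on the densities. Recall that $P$ is
\emph{absolutely regular} if $\E b_g\to0$ as $g\to\infty$, where
$b_g=\sup_{E\in\sigma(X_g^\infty)}|P(E|\F_0)-P(E)|$.

\begin{assumption}\label{as:unb}
Every hypothesis is a Markov chain of finite order. There are sets $C_n$ of
infinite pasts, with $P(C_n)\to1$, such that for each $n$ and $\epsilon>0$ there
are $\beta>0$, sets $G_t$ and positive integers $k_t,N_t$ with the following
properties.
\begin{enumerate}
\item $\Pi_0(G_t^c)\le e^{-\beta t}$ for large $t$.
\item The chains in $G_t$ have order at most $k_t$, and $G_t$ is a union of
$N_t$ cells within each of which
$\sup_{w\in C_n}\|f_\theta(\cdot|w)-f_{\theta'}(\cdot|w)\|_{L^1(\mu)}\le\epsilon$.
\item $k_t\log(tN_t)=o(t)$.
\item Either $k_t$ is bounded or $P$ is absolutely regular.
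\end{enumerate}
\end{assumption}

If the $C_n$ increase to the set of all pasts and the orders are bounded, this
too is a condition on the prior alone.

\subsubsection{Verification of Assumptions for the Example}

Assumption \ref{as:mod} holds with $B=1$ and $v_j=0$ for $j\ge1$. Assumption
\ref{as:ent} holds exactly when
\begin{equation}\label{eq:hist}
n^{-2}\log\pi_n\to-\infty .
\end{equation}
To see this, note that at resolution $n$ the distance $d$ lies between $2/3$
and $2$ times $n^{-2}\sum|a-a'|$. Under Eq.~\ref{eq:hist}, for any $\delta>0$
the resolutions above $\delta\sqrt s$ eventually have mass below $e^{-s}$. Hence
$H(\epsilon,s)\le\delta^2s\log\lceil1/\epsilon\rceil+O(\log s)$.

Conversely, suppose $\pi_n\ge e^{-cn^2}$ infinitely often, and take $s=cn^2+1$
for such an $n$. The balls must then cover half of the cube of coefficients.
Each meets the cube inside an $\ell_1$-ball of radius $3\epsilon n^2$, whose
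volume is at most $(6e\epsilon)^{n^2}$. With $\epsilon=1/(6e^2)$ we get
$H(\epsilon,s)\ge n^2-\log2$.

\section{Results}

The four theorems are collected here, and each is repeated where it is proved.
The first two are the main result.

\begin{restatable}{theorem}{thmsuff}\label{thm:suff}
Under Assumptions \ref{as:fin}--\ref{as:ent}, with probability 1,
simultaneously for all $A$ with $\Pi_0(A)>0$,
\[
t^{-1}\log\Pi_0(R_tA)\to-h(A)\qquad\text{and}\qquad t^{-1}\log\Pi_t(A)\to-J(A).
\]
\end{restatable}

Together with Eq.~\ref{eq:aep}, this gives the conclusions of Theorems 2--4 of
\cite{Shalizi}, with no restriction on $A$.

\begin{restatable}{theorem}{thmnec}\label{thm:nec}
Make Assumptions \ref{as:fin} and \ref{as:mod}, with $\sum_jv_j<\infty$, and
suppose that each $X_1^n$ has a $\mu^n$-a.e.\ positive density. If Assumption
\ref{as:ent} fails, then there is a non-random set $A$ with $\Pi_0(A)>0$ such
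that, with probability 1, $t^{-1}\log\Pi_t(A)$ does not converge to $-J(A)$.
\end{restatable}

For these models, then, Eq.~\ref{eq:ldp} holds for all sets under all ergodic
processes of finite divergence rate if and only if it does so under the single
process $\mu^{\mathbb Z}$.

With unbounded densities, part of $h(\theta)$ may come from events too rare to
have been seen. To discount them, define
\[
h_M(\theta)=\E\min\{-\log r_1(\theta),M\},\qquad
h_*(A)=\sup_M\,\essinf_A h_M .
\]
Note that $h_M(\theta)\uparrow h(\theta)$ for each $\theta$.

\begin{restatable}{theorem}{thmunb}\label{thm:unb}
Under Assumptions \ref{as:fin} and \ref{as:unb}, with probability 1,
simultaneously for all $A$ with $\Pi_0(A)>0$,
\[
-h(A)\le\liminf t^{-1}\log\Pi_0(R_tA)\le\limsup t^{-1}\log\Pi_0(R_tA)\le-h_*(A).
\]
Hence $\limsup t^{-1}\log\Pi_t(A)\le h(\Theta)-h_*(A)$. If the variables
$\log^+(1/r_1(\theta))$, $\theta\in\Theta$, are uniformly integrable, then
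Eq.~\ref{eq:ldp} holds for all these sets.
\end{restatable}

\begin{restatable}{theorem}{thmmem}\label{thm:mem}
Let $\Theta$ consist of binary Markov chains of finite orders. Suppose that
$\Pi_0$ gives positive mass to
$\mathcal N(\theta)=\{\theta':\sup|\ell_0(\theta')-\ell_0(\theta)|\le0.01\}$
for every finite-order chain $\theta$ with transition probabilities in
$[1/4,3/4]$. Then there is a stationary ergodic $P$, with all conditional
probabilities within $0.01$ of $1/2$, under which Eq.~\ref{eq:ldp} fails for
some $A$ with $\Pi_0(A)>0$.
\end{restatable}

Countably supported priors with quickly decaying weights can meet this
hypothesis while also meeting Assumption \ref{as:ent} and items 1--3 of
Assumption \ref{as:unb}. So neither the uniform bound on memory nor item 4 can
be deleted.

\subsection{A Uniform Ergodic Theorem}

This subsection uses only Assumption \ref{as:fin}. The first lemma is
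essentially Lemma 3 of \cite{Shalizi}.

\begin{lemma}\label{lem:low}
With probability 1, $\liminf t^{-1}\log\Pi_0(R_tA)\ge-h(A)$ for all $A$ with
$\Pi_0(A)>0$.
\end{lemma}

\textsc{Proof:} By Fubini's theorem, almost surely Eq.~\ref{eq:aep} holds for
$\Pi_0$-almost all $\theta$. On that event, if $b>h(A)$, then
$e^{bt}R_t\to\infty$ on a subset of $A$ with positive prior mass. Apply Fatou's
lemma. $\Box$

For a function $u$ on $\Xi^m$, write $u_i=u(X_{i-m+1}^i)$ and
$\hat u_i=\E[u_i|\F_{i-m}]$. The averages of the $u_i$ need not converge
uniformly over all bounded $u$, but those of the $\hat u_i$ do.

\begin{lemma}\label{lem:comp}
Fix $m$.

(a) For each $\eta>0$, the functions $u:\Xi^m\to[-1,1]$ can be split into
finitely many classes so that $|\hat u_m-\hat u'_m|\le W$ whenever $u,u'$ are in
the same class. Here $W$ is a single bounded $\F_0$-measurable variable with
$\E W\le\eta$.

(b) Almost surely and in mean,
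\[
\Delta_t\equiv\sup_{|u|\le1}\Big|\frac1t\sum_{i=1}^t\hat u_i-\E u_1\Big|\to0 .
\]
\end{lemma}

\textsc{Proof:} Multiplying one-step densities gives the conditional density
$q$ of $X_1^m$ given $\F_0$. It is a random unit vector in the separable space
$L^1(\mu^m)$, so there are non-random $q_1,\ldots,q_r$ with
$\E\min_l\|q-q_l\|_1\le\eta/4$. Classify $u$ by the values of
$\int uq_l\,d\mu^m$, $l\le r$, to within $\eta/2$. Then (a) holds with
$W=\eta/2+2\min_l\|q-q_l\|_1$.

For (b), $\Delta_t=\|t^{-1}\sum_iq\circ T^{i-m}-\E q\|_1$ is measurable and at
most 2. Birkhoff's theorem, applied to $W$ and to one member of each class,
gives $\limsup\Delta_t\le2\eta$. $\Box$

\begin{lemma}\label{lem:exp}
Let $u_i\in[0,1]$ be any $\F_i$-measurable variables, and
$\hat u_i=\E[u_i|\F_{i-m}]$. For $\eta,\lambda>0$, with sums over $1\le i\le t$,
\[
P\Big(\Big|\sum(u_i-\hat u_i)\Big|>t\eta\Big)\le2e^{-2t\eta^2/m},\qquad
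\E\exp\Big\{\lambda\sum u_i-e^{m\lambda}\sum\hat u_i\Big\}\le1 .
\]
\end{lemma}

\textsc{Proof:} Split the indices into residue classes modulo $m$, and separate
the classes by H\"older's inequality. Within a class the $u_i-\hat u_i$ are
martingale differences. Hoeffding's lemma therefore gives
$\E\exp\{\pm\lambda\sum(u_i-\hat u_i)\}\le e^{m\lambda^2t/8}$, and the first
bound follows. For the second, use
$\E[e^{m\lambda u_i}|\F_{i-m}]\le1+e^{m\lambda}\hat u_i\le\exp\{me^{m\lambda}\hat u_i\}$
within each class. $\Box$

\begin{lemma}\label{lem:unif}
Let $\mathcal U_t$ be non-random finite sets of functions $\Xi^{m_t}\to[0,1]$,
with $m_t\log(t|\mathcal U_t|)=o(t)$. If $m_t$ is bounded, or if $P$ is
absolutely regular, then almost surely
\[
\max_{u\in\mathcal U_t}\Big|\frac1t\sum_{i=1}^tu_i-\E u_1\Big|\to0 .
\]
\end{lemma}

\textsc{Proof:} In the bounded case we may take $m_t=m$. Lemma \ref{lem:exp}, a
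union bound and Borel-Cantelli let us replace $u_i$ by $\hat u_i$, and Lemma
\ref{lem:comp}(b) finishes the argument.

In the other case fix $g\ge1$. The same reasoning lets us replace $u_i$ by
$\E[u_i|\F_{i-m_t+1-g}]$, which is within $b_g\circ T^{i-m_t+1-g}$ of $\E u_1$.
These errors sum to at most $m_t+g+\sum_{i=1}^tb_g\circ T^i$. So the limit
superior is at most $\E b_g$, and we let $g\to\infty$. $\Box$

{\em Remark:} Absolute regularity is put to similar use in \cite{ND,MS}.

\subsection{Convergence and Large Deviations from the Entropy Condition}

Under Assumptions \ref{as:fin} and \ref{as:mod}, $\log p_1$ is integrable and
$h(\theta)=\E\log p_1-\E\ell_1(\theta)$ is bounded. Put
\[
Y_t(\theta)=\sum_{i=1}^t\big(\ell_i(\theta)-\E\ell_1(\theta)\big),\qquad
Z_t=\Pi_0(e^{Y_t}).
\]
Since $|\log f_\theta(X_1^t)-\sum_{i\le t}\ell_i(\theta)|\le\sum_{j<t}v_j$,
almost surely
\begin{equation}\label{eq:RY}
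\log R_t(\theta)=-th(\theta)+Y_t(\theta)+o(t),\quad\text{uniformly in }\theta .
\end{equation}
Let $\ell_i^{(k)}(\theta)$ be the function of $X_{i-k}^i$ obtained from
$\ell_i(\theta)$ by integrating out the earlier coordinates against $\mu$. It is
within $v_k$ of $\ell_i(\theta)$. The $L^1(\mu^{k+1})$ distance between
$\ell^{(k)}(\theta)$ and $\ell^{(k)}(\theta')$ is at most $d(\theta,\theta')$.

\thmsuff*

\textsc{Proof:} By Eq.~\ref{eq:RY}, $\Pi_0(R_tA)\le e^{-th(A)+o(t)}Z_t$ for all
$A$ at once. In view of Lemma \ref{lem:low}, it is enough to show that
$\limsup t^{-1}\log Z_t\le0$.

Fix $k$ and $\eta>0$, and let $m=k+1$. Since $X_1^m$ has a density, there is an
$\epsilon>0$ such that every $u:\Xi^m\to[0,1]$ with $\int u\,d\mu^m\le\epsilon$
has $\E u_1\le\eta$. Let $G_t$ be a union of $e^{H(\epsilon,2Bt)}=e^{o(t)}$ balls
of radius $\epsilon$, with $\Pi_0(G_t^c)\le e^{-2Bt}$. As $Y_t\le2Bt$, the set
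$G_t^c$ contributes at most 1 to $Z_t$.

For $\theta\in G_t$ let $c(\theta)$ be the center of the first ball containing
it, and put $u^\theta=|\ell^{(k)}(\theta)-\ell^{(k)}(c(\theta))|/(2B)$. Then
$\E u_1^\theta\le\eta$. Lemma \ref{lem:unif}, applied to the rescaled functions
$\ell^{(k)}$ of the centers, gives
\[
Y_t(\theta)\le2v_kt+2B\eta t+2B\sum_{i\le t}u_i^\theta+o(t)
\]
uniformly on $G_t$. Next, integrate the second bound of Lemma \ref{lem:exp} over
$G_t$, with $\lambda=2B$, and apply Eq.~\ref{eq:mb}. Since
$\sum_i\hat u_i^\theta\le t(\eta+\Delta_t)$, eventually
\[
\int_{G_t}\exp\Big\{2B\sum_{i\le t}u_i^\theta\Big\}\,d\Pi_0
\le t^2\exp\{e^{2Bm}t(\eta+\Delta_t)\}.
\]
Thus $\limsup t^{-1}\log Z_t\le2v_k+(2B+e^{2Bm})\eta$ almost surely. Let
$\eta\to0$, and then $k\to\infty$. $\Box$

\subsection{Necessity of the Entropy Condition}

The idea is as follows. If Assumption \ref{as:ent} fails, a set of prior mass
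$e^{-2s}$ is spread over exponentially many balls. By chance alone, some of its
members gain order $\sqrt{st}$ in log-likelihood by time $t$. When $t$ is a
large multiple of $s$, this exceeds the prior cost $2s$ by a multiple of $t$.
The difficulty is to show that these chance gains occur under an arbitrary
ergodic process.

The hypotheses of Theorem \ref{thm:nec} are in force throughout this
subsection, and $V=2\sum_{j\ge0}v_j$.

\begin{lemma}\label{lem:spread}
There are $\epsilon>0$ and $\gamma\in(0,1]$ with the following property. Given
any finite partition of $\Theta$, for infinitely many integers $s$ there is a
set $\Theta_s$, contained in one class, such that $\Pi_0(\Theta_s)\ge e^{-2s}$
and $\Pi_0(\cdot|\Theta_s)$ gives every $\epsilon$-ball mass at most
$e^{-\gamma s}$.
\end{lemma}

\textsc{Proof:} Choose $\epsilon,\gamma$ so that $H(\epsilon,s)>3\gamma s$ for
infinitely many integers $s$, and take such an $s$ large. Starting from
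$\Theta$, remove $\epsilon$-balls one at a time, for as long as some ball holds
more than a fraction $e^{-2\gamma s}$ of the remaining mass. After
$\lceil se^{2\gamma s}\rceil\le e^{3\gamma s}$ removals the remaining mass would
be at most $e^{-s}$, contradicting the bound on $H$. So the procedure stops
sooner, and by the same bound it leaves mass above $e^{-s}$.

If there are $r$ classes, intersect the remainder with the class holding the
largest share of it. The result has mass at least $e^{-s}/r$, and balls have
conditional mass at most $re^{-2\gamma s}$. For large $s$ this suffices. $\Box$

Next I replace log-likelihoods by martingales. It matters that the bounds on
$D_i$ and $U_i$ do not depend on the accuracy $\eta$.

\begin{lemma}\label{lem:gordin}
For each $\eta>0$ there are a finite partition of $\Theta$ and an
$\F_0$-measurable $W\ge0$, with $\E W\le\eta$, such that on each class, with
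$\theta_0$ a fixed member of it,
\[
\ell_i(\theta)-\ell_i(\theta_0)=D_i(\theta)+U_{i-1}(\theta)-U_i(\theta)+Q_i(\theta).
\]
The sequences are stationary and jointly measurable, the $D_i$ are martingale
differences for $(\F_i)$, and
\[
|D_i|\le2(2B+V),\qquad|U_i|\le V,\qquad|Q_i|\le W_{i-1}\equiv W\circ T^{i-1}.
\]
\end{lemma}

\textsc{Proof:} Choose $k$ with $2v_k\le\eta/2$. For each $m=1,\ldots,k+1$, apply
Lemma \ref{lem:comp}(a) to the functions $\ell^{(m-1)}(\theta)/B$, and take the
common refinement of the resulting partitions. Write
$g_i=\ell_i(\theta)-\ell_i(\theta_0)$. We obtain an $\F_0$-measurable $W'\ge0$,
with $\E W'\le\eta/(4k+2)$, such that on every class
\[
|\E[g_m|\F_0]|\le2v_{m-1}+W',\qquad1\le m\le k+1 .
\]
Let $\tilde U_i=\sum_{m=1}^k\E[g_{i+m}|\F_i]$, and let $U_i$ be $\tilde U_i$
truncated to $[-V,V]$. Then $|U_0-\tilde U_0|\le kW'$. Define
\[
D_i=g_i+U_i-\E[g_i+U_i|\F_{i-1}],\qquad Q_i=\E[g_i+U_i|\F_{i-1}]-U_{i-1}.
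\]
Only the bound on $Q_i$ remains to be checked. Since
$\E[g_1+\tilde U_1|\F_0]=\tilde U_0+\E[g_{k+1}|\F_0]$,
\[
|Q_1|\le2v_k+(k+1)W'+k\,\E[W'\circ T|\F_0]\equiv W,
\]
and $\E W\le\eta$. $\Box$

The next lemma will show that distant hypotheses have distant martingales.

\begin{lemma}\label{lem:sep}
For all $\epsilon,b>0$ there are $n$ and $\kappa>0$ such that
$d(\theta,\theta')>\epsilon$ implies $P(\Lambda(X_1^n)\ge b)\ge\kappa$, where
$\Lambda(x_1^n)=\log f_\theta(x_1^n)-\log f_{\theta'}(x_1^n)$.
\end{lemma}

\textsc{Proof:} Choose $k$ with $v_k\le\epsilon/4$, and put
$\phi(w)=\int|\log f_\theta(x|w)-\log f_{\theta'}(x|w)|\,d\mu(x)$. For every word
$w$ we have $\int\phi(wy)\,d\mu^k(y)\ge d(\theta,\theta')-2v_k\ge\epsilon/2$.

Let $F_\theta$ be the law of the process under $\theta$. Under $F_\theta$, any $k$
consecutive symbols have conditional density at least $e^{-kB}$ given the
earlier ones. So $\phi(X_1^{i-1})$ has mean at least $e^{-kB}\epsilon/2$ for
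$i>k$. Also $\|f_\theta(\cdot|w)-f_{\theta'}(\cdot|w)\|_1\ge e^{-B}\phi(w)$. By the
chain rule and the inequalities of Pinsker and Jensen,
\[
\int\Lambda\,dF_\theta\ge(n-k)\,\epsilon^2e^{-2(k+1)B}/8 .
\]
Choose $n$ to make this at least $b+1$. As $\Lambda\le2Bn$, we get
$F_\theta(\Lambda\ge b)\ge1/(2Bn)$, and so
$\mu^n(\Lambda\ge b)\ge e^{-Bn}/(2Bn)$. This bound does not depend on the pair.
Since $\mu^n$ is absolutely continuous with respect to the law of $X_1^n$ under
$P$, the required $\kappa$ exists. $\Box$

The last lemma supplies the square-root gain.

\begin{lemma}\label{lem:sud}
Let $\xi_j(\theta)$ be jointly measurable martingale differences for a filtration
$(\mathcal G_j)$, bounded in absolute value by $C\ge1$, with partial sums $S_j$.
Suppose there are events $\Gamma_j\in\mathcal G_{j-1}$, with $P(\Gamma_j)\ge3/4$,
on which
\[
\E[(\xi_j(\theta)-\xi_j(\theta'))^2|\mathcal G_{j-1}]\ge\sigma^2
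\quad\text{whenever }d(\theta,\theta')>\epsilon .
\]
Let $\rho$ be a non-random probability measure giving every $\epsilon$-ball mass
at most $e^{-a}$, where $4\le a\le n$. Then
\[
\E\log\rho(e^{S_n})\ge\frac{\sigma^2}{128\,C}\sqrt{an}.
\]
\end{lemma}

\textsc{Proof:} Let $\lambda=\sqrt{a/n}/(4C)$, $z_j(\lambda)=\rho(e^{\lambda S_j})$
and $d\rho_j=e^{\lambda S_j}d\rho/z_j(\lambda)$. I first show that $\rho_j$ tends
to stay spread out for $j\le n$. Put
$K_j=\log z_j(2\lambda)-2\log z_j(\lambda)\ge0$. Jensen's inequality gives
$\E\log z_j(\lambda)\ge0$. Together with Hoeffding's lemma, it also gives
$\E\log z_j(2\lambda)\le2\lambda^2C^2n=a/8$. Hence $P(K_j>a/2)\le1/4$.

By the Cauchy-Schwarz inequality, every $\epsilon$-ball has $\rho_j$-mass at most
$e^{(K_j-a)/2}$. So on $\{K_j\le a/2\}$, two independent draws from $\rho_j$ are
more than $\epsilon$ apart with probability at least $1-e^{-a/4}\ge1/2$.

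Now $z_j(\lambda)/z_{j-1}(\lambda)=\rho_{j-1}(e^{\lambda\xi_j})$, and
$|\lambda\xi_j|\le1/4$. Center $\lambda\xi_j$ under $\rho_{j-1}$. Using
$e^y\ge1+y+y^2/3$ for $|y|\le1$, and $\log(1+v/3)\ge v/4$ for $0\le v\le1$, we
get
\begin{equation}\label{eq:fisher}
\log\frac{z_j(\lambda)}{z_{j-1}(\lambda)}\ge\lambda\rho_{j-1}(\xi_j)
+\frac{\lambda^2}{8}\iint(\xi_j(\theta)-\xi_j(\theta'))^2\,d\rho_{j-1}\,d\rho_{j-1}.
\end{equation}
The first term has mean zero. The double integral has conditional mean at least
$\sigma^2/2$ on $\Gamma_j\cap\{K_{j-1}\le a/2\}$, an event of probability at least
$1/2$. Summing over $j$ gives $\E\log z_n(\lambda)\ge n\lambda^2\sigma^2/32$.
Finally, $\log z_n(1)\ge\lambda^{-1}\log z_n(\lambda)$, because $\lambda\le1$.
$\Box$

\thmnec*

\textsc{Proof:} The constants are chosen in the following order. Take
$\epsilon,\gamma$ from Lemma \ref{lem:spread}, and $n,\kappa$ from Lemma
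\ref{lem:sep} with $b=5V+1$. By Lemma \ref{lem:comp}(b) with $m=n$, choose
$N_0\ge n$ with $\E\Delta_{N_0}\le\kappa/16$. Put
\[
N=N_0+n-1,\qquad\sigma^2=\frac{\kappa^2}{4N},\qquad C=2N(2B+V).
\]
Choose a positive integer $L$ with $\sigma^2\sqrt{\gamma L}/(128C)\ge3$. Last,
apply Lemma \ref{lem:gordin} with $\eta=\min\{\kappa/(64n),1/(4NL)\}$.

{\em A lower bound on the variance.} Let $\theta,\theta'$ lie in one class, with
$d(\theta,\theta')>\epsilon$, and put $\delta_i=D_i(\theta)-D_i(\theta')$.
Replacing finite by infinite pasts changes $\Lambda$ by at most $V$, and the $U$
terms contribute at most $4V$. Hence
\[
\sum_{i=1}^n\delta_i\ge\Lambda(X_1^n)-5V-2\sum_{i=1}^nW_{i-1}.
\]
With $u=\one\{\Lambda\ge5V+1\}$, it follows that
$\sum_{i=1}^n(|\delta_i|+2W_{i-1})\ge u_n$. Adding the first $N_0$ shifts of this
inequality gives
\[
n\sum_{i=1}^N(|\delta_i|+2W_{i-1})\ge\sum_{i=n}^Nu_i .
\]
Given $\F_0$, the right side has the same conditional mean as
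$\sum_{i=n}^N\hat u_i$, and that sum is at least
$N_0(\kappa-\Delta_{N_0}\circ T^{n-1})$. Therefore
\[
\sum_{i=1}^N\E[|\delta_i|\,|\F_0]\ge\frac{N_0}{n}(\kappa-\zeta),\qquad
\zeta\equiv\E\Big[\Delta_{N_0}\circ T^{n-1}+\frac{2n}{N_0}\sum_{i=1}^NW_{i-1}\,\Big|\,\F_0\Big].
\]
The variable $\zeta$ does not depend on the pair, and
$\E\zeta\le\kappa/16+4n\eta\le\kappa/8$. So $\Gamma=\{\zeta\le\kappa/2\}$ has
probability at least $3/4$. On $\Gamma$, orthogonality of martingale differences
and Cauchy-Schwarz give
\[
\E\Big[\Big(\sum_{i=1}^N\delta_i\Big)^2\Big|\F_0\Big]
\ge\frac1N\Big(\sum_{i=1}^N\E[|\delta_i|\,|\F_0]\Big)^2\ge\sigma^2 .
\]
By stationarity, Lemma \ref{lem:sud} applies within each class to
$\xi_j=\sum_{(j-1)N<i\le jN}D_i$, with $\mathcal G_j=\F_{jN}$.

{\em Exponential growth of $Z_t$.} Take a large $s$ and the set $\Theta_s$ from
Lemma \ref{lem:spread}. Let $\rho=\Pi_0(\cdot|\Theta_s)$ and $t=NLs$. Lemma
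\ref{lem:sud}, with $a=\gamma s$ and $Ls$ steps, gives
$\E\log\rho(e^{S_{Ls}})\ge3s$. On $\Theta_s$ we have
$|\E\ell_1(\theta)-\E\ell_1(\theta_0)|=|\E Q_1(\theta)|\le\eta$, and so
\[
Y_t(\theta)\ge S_{Ls}(\theta)+Y_t(\theta_0)-2V-\sum_{i=1}^tW_{i-1}-\eta t .
\]
Since $\E Y_t(\theta_0)=0$,
\[
\E\log Z_t\ge-2s+3s-2V-2\eta t\ge s/2-2V .
\]
Put $\tau=1/(2NL)$. As $t^{-1}\log Z_t\le2B$, Fatou's lemma gives
$\E\limsup t^{-1}\log Z_t\ge\tau$.

{\em The set $A$.} Split $\Theta$ into finitely many sets on each of which $h$
varies by at most $\tau/2$, and discard those of prior mass zero. For each
remaining set $A$, the variable $\limsup t^{-1}\log\Pi_0(e^{Y_t}A)$ is
shift-invariant, because $\ell$ is bounded, and so is almost surely constant.
The largest of these constants equals $\limsup t^{-1}\log Z_t$, and so is at
least $\tau$. For the corresponding $A$, Eq.~\ref{eq:RY} gives
\begin{equation}\label{eq:over}
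\limsup t^{-1}\log\Pi_0(R_tA)\ge-h(A)+\tau/2\quad\text{a.s.}
\end{equation}

For each $j\ge1$, cover all but $4^{-j}$ of the prior by finitely many balls of
radius $1/j$, and let $A'$ be the intersection of these unions. Then
$\Pi_0(A')>0$, and $\Pi_0(\cdot|A')$ satisfies Assumption \ref{as:ent}. By
Theorem \ref{thm:suff}, $t^{-1}\log\Pi_0(R_tA')\to-h(A')$. Hence, almost surely,
\[
\limsup\frac1t\log\frac{\Pi_t(A)}{\Pi_t(A')}\ge-J(A)+J(A')+\tau/2,
\]
so the convergence in Eq.~\ref{eq:ldp} fails for $A$ or for $A'$. For each of the
two sets failure is a shift-invariant event, so for one of them it has
probability 1. $\Box$

{\em Remark:} The failure can make model comparison inconsistent. By
Eq.~\ref{eq:mb}, Eq.~\ref{eq:over} forces $h(A)\ge\tau/2$. There are Markov
hypotheses with bounded log-densities and arbitrarily small $h$: condition $P$ on
a long finite past, truncate, and renormalize. Mixing the one-step densities of
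such a hypothesis with those of a member of $A$ gives a $\theta_1$ with
$h(A)-\tau/2<h(\theta_1)<h(A)$. The prior
$\frac12\delta_{\theta_1}+\frac12\Pi_0(\cdot|A)$ then has $J(A)>0$, and yet
$\limsup\Pi_t(A)=1$ almost surely.

\subsection{Unbounded Likelihoods and Growing Orders}

\thmunb*

\textsc{Proof:} The lower bound is Lemma \ref{lem:low}. For the upper bound fix
$M>0$, $L\ge1$, $n$ and $\epsilon$, and put
\[
K=e^M,\qquad\bar\alpha=1/L+K\epsilon+2KP(C_n^c).
\]
Take the sieve for $n$ and $\epsilon$. Replacing $G_t$ by $G_{jt}$ for a large
integer $j$, we may suppose $\beta\ge M$. By Eq.~\ref{eq:mb}, eventually
$\Pi_0(R_tG_t^c)\le t^2e^{-Mt}$. Make the cells disjoint and choose a
representative of each. Write $c=c(\theta)$ for the representative of $\theta$,
and let $\psi_i(c)$ be $r_i(c)$ truncated to $[1/K,L]$.

{\em The representatives.} Given $\eta>0$, there is a positive function
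$\tilde p_1$ of finitely many of $X_1,X_0,\ldots$ with
$\E\min\{|\log(p_1/\tilde p_1)|,\log KL\}\le\eta$. Using $\tilde p_1$ in place of
$p_1$ changes $\log\psi_1(c)$ by at most this minimum, whatever $c$ is. Lemma
\ref{lem:unif} applies to the modified functions, and Birkhoff's theorem to the
error. Since $\eta$ is arbitrary,
\[
\sum_{i\le t}\log\psi_i(c)=t\,\E\log\psi_1(c)+o(t)
\]
almost surely, uniformly over the representatives. The map
$r\mapsto\log\max\{r,1/K\}$ is $K$-Lipschitz, so for $\theta\in G_t$
\[
\E\log\psi_1(c)\le-h_M(\theta)+K\,\E|r_1(c)-r_1(\theta)|\le-h_M(\theta)+\bar\alpha .
\]

{\em Within the cells.} Let $x_i=f_\theta(X_i|X_1^{i-1})/p_i$ and
$a_i(\theta)=x_i/\psi_i(c)$, so that $R_t(\theta)=\prod_i\psi_i(c)\prod_ia_i(\theta)$.
Considering separately the cases $r_i(c)\le L$ and $r_i(c)>L$ shows that
\[
a_i(\theta)\le1+K|x_i-r_i(c)|+x_i/L .
\]
Hence $\E[a_i(\theta)|\F_{i-1}]\le e^{\alpha_i}$, where
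\[
\alpha_i=1/L+K\epsilon+2K\,\one\{i\le k_t\text{ or }X_{-\infty}^{i-1}\notin C_n\}.
\]
The $\alpha_i$ are predictable and do not depend on $\theta$, and
$\sum_{i\le t}\alpha_i=t\bar\alpha+o(t)$. Apply Eq.~\ref{eq:mb} to
$\int_{G_t}\prod_ia_ie^{-\alpha_i}\,d\Pi_0$. It gives
$\int_{G_t}\prod_ia_i\,d\Pi_0\le e^{t\bar\alpha+o(t)}$.

Combining these bounds, and using $h_M\le M$ for the part outside the sieve,
\[
\limsup t^{-1}\log\Pi_0(R_tA)\le-\essinf_Ah_M+2\bar\alpha
\]
for all $A$ at once. Let $\bar\alpha\to0$ and then $M\to\infty$, along sequences.
The statements about $\Pi_t$ follow by taking ratios, since uniform
integrability makes $h_M\to h$ uniformly, so that $h_*=h$. $\Box$

{\em Remark:} One cannot replace $h_*$ by $h$ in general. Let the data be
independent and uniform on $[0,1]$. Give weight $2^{-j-1}$ to the IID hypothesis
$\theta_j$, where $\theta_0$ is uniform and, for $j\ge1$, $\theta_j$ has density
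$e^{-2^j}$ on $[0,2^{-j}]$ and constant density elsewhere. Assumption
\ref{as:unb} holds, and $A=\{\theta_j:j\ge1\}$ has $J(A)\ge1/2$. But for
$j=\lceil3\log_2t\rceil$, eventually $R_t(\theta_j)\ge1$, so $\Pi_t(A)$ decays at
most polynomially.

\subsection{Unbounded Memory}

The next proof uses ever-slower changes of regime, a familiar device in
negative results on estimation from ergodic data (cf.\ \cite{OW,AN}).

\thmmem*

\textsc{Proof:} Take $\Xi=\{-1,1\}$ with $\mu$ uniform, and put
$a_n=0.01\cdot4^{-n}$. Let $\chi^{(n)}$, $n\ge1$, be independent stationary Markov
chains on $\{-1,1\}$, which flip with probabilities $\epsilon_n\in(0,1/2)$ to be
chosen. Given all of them, let the $X_i$ be independent with means
$\sum_na_n\chi_i^{(n)}$. This process is a factor of a product of mixing
processes, so it is ergodic. It is symmetric under a global change of sign, and
$|p_i-1|\le1/300$.

Suppose $\epsilon_1,\ldots,\epsilon_{n-1}$ have been chosen. An average of $k$
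consecutive $X_i$ is the sum of the chains' contributions and a noise term whose
conditional variance is at most $1/k$. As $k\to\infty$, the contribution of the
first $n-1$ chains tends to zero in probability. While $\chi^{(n)}=1$, the other
chains together contribute at least $2a_n/3$. So we can choose an odd $k_n$, not
depending on $\epsilon_n,\epsilon_{n+1},\ldots$, with the following property.
Conditional on $\chi^{(n)}=1$ throughout an interval, any $k_n$ consecutive $X_i$
in that interval have a negative sum with probability at most $0.005$.

Let $\theta_n$ be the chain of order $k_n$ with transition density $1$ when the
last $k_n$ symbols have a positive sum, and $1+x/2$ otherwise. Every
$\theta'\in\Theta$ has $\sum_jv_j(\theta')<\infty$, so
\[
c_n=\int_{\mathcal N(\theta_n)}\exp\Big\{-\sum_jv_j(\theta')\Big\}\,d\Pi_0(\theta')>0 .
\]
Choose $t_n\ge n$ with $c_n\ge e^{-0.01t_n}$. Then choose $\epsilon_n$ so small
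that the event $\Omega_n=\{\chi_i^{(n)}=1\text{ for }-k_n<i\le t_n\}$ has
probability at least $1/4$. This completes the construction.

Let $A=\bigcup_n\mathcal N(\theta_n)$. We have
\[
\E[\log(1+X_1/2)|\F_0]\le\tfrac12\log\tfrac34+\tfrac1{600}\log3<-0.14,
\]
so by symmetry $\E\ell_1(\theta_n)\le-0.07$. Thus $\E\ell_1\le-0.06$ on $A$, while
$\E\ell_1\ge-0.01$ on the neighborhood of the fair coin. Therefore
$J(A)\ge0.05$.

Given $\Omega_n$, Markov's inequality shows that with probability at least $1/2$
no more than $0.01t_n$ of the sums used by $\theta_n$ up to time $t_n$ are
negative. In that case $\sum_{i\le t_n}\ell_i(\theta_n)\ge-0.01t_n$, and
\[
\Pi_0(R_{t_n}A)\ge c_n\,e^{-0.02t_n}e^{-t_n/300}\ge e^{-0.034t_n}.
\]
Each of these events has probability at least $1/8$, so infinitely many of them
occur with probability at least $1/8$. Eventually $\Pi_0(R_t)\le t^2$. Hence,
with probability at least $1/8$,
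$\limsup t^{-1}\log\Pi_t(A)\ge-0.034>-J(A)$. $\Box$

\subsection{Application of the Results to the Example}

For the random histograms, Eq.~\ref{eq:hist} is the exact threshold. If it
holds, then Eq.~\ref{eq:ldp} holds under every stationary ergodic process with
finite divergence rate, Markov or not. If $\pi_n\propto e^{-cn^2}$, however large
$c$ is, then Eq.~\ref{eq:ldp} fails for some set under every such process with
positive densities.

The second case also shows that Assumptions 5--7 of \cite{Shalizi} do not imply
his Theorem 4, if Assumption 5 is read as uniform convergence on each fixed
sieve set. (That is the reading supported by his appeal to Egorov's theorem;
the ambiguity is noted in \cite{Mildner}.) Take independent uniform data,
$c>2\log2$, and let $G_t$ consist of the resolutions $n\le\sqrt t$. His
Assumptions 5 and 7 hold with $\beta=c$, which exceeds $2h(A)$ for every $A$ of
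positive mass. His Assumption 6 holds because $h(G_t)=0$ and
$\Pi_0(R_sG_t)\le\Pi_0(R_s)\le s^2$ for all large $s$. The gap is that this
assumption concerns $G_t$, while the proof needs it for $A\cap G_t$.

Appendix \ref{app} applies Theorem \ref{thm:unb} to Gaussian process
autoregression and to the example of \cite{Shalizi}.

\section{Discussion}

It may seem odd that a sieve fixed in advance can suit all ergodic processes of
finite divergence rate, given how slowly their averages may converge. The reason
is that the error in an average has two parts. The martingale part depends on
the function being averaged, but obeys the same exponential bounds as for
independent data. The rest may vanish very slowly, but is bounded by one
sequence $\Delta_t$ for all functions of a given window length. Capacity control
is needed only for the first part. Theorem \ref{thm:mem} shows what happens when
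no window length serves the whole model.

The converse has a reading in terms of the replicator dynamics discussed in
\cite{Shalizi}. Eq.~\ref{eq:fisher} resembles Fisher's fundamental theorem of
natural selection: a population gains at a rate proportional to its variance in
fitness. Here the differences in fitness are pure noise. Assumption
\ref{as:ent} fails exactly when the prior holds enough diversity for selection
on noise to produce gains linear in $t$.

The results have limits. They assume stationary ergodic data and hypotheses
which forget the remote past, whereas \cite{Shalizi,Mildner} are formulated more
abstractly. Assumption \ref{as:ent} is necessary for exact rates, but a prior may
violate it and still concentrate at some other rate. Finally, I have not proved
a converse for non-summable memory, nor a converse to Theorem \ref{thm:unb}.

\appendix
\section{Verification of Assumption \ref{as:unb} for Two Further Examples}\label{app}

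\paragraph{Gaussian process autoregression.}
Let $\Xi=\mathbb R$ with $\mu$ standard normal. Under $\theta$, the first $k$
observations are independent with law $\mu$, and afterwards $X_i$ is normal with
mean $\theta(X_{i-k}^{i-1})$ and variance 1. Let $\Pi_0$ be \emph{any} centered
Gaussian process on $\mathbb R^k$ with continuous paths. Let $C_n$ be the pasts
whose last $k$ values lie in $[-n,n]$. The distance in Assumption \ref{as:unb} is
then at most the norm of $\theta-\theta'$ in $C([-n,n]^k)$.

Let $\mathbb B$ be the unit ball of that space, $\mathbb H$ the unit ball of the
reproducing kernel Hilbert space, and
$\varphi(\epsilon)=-\log\Pi_0(\epsilon\mathbb B)<\infty$. I use two published
facts. First, with $\Phi$ the normal distribution function,
$\Pi_0(\epsilon\mathbb B+r\mathbb H)\ge\Phi(\Phi^{-1}(e^{-\varphi(\epsilon)})+r)$
\cite{Borell}. Second, $r\mathbb H$ can be covered by
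$\exp\{r^2/2+\varphi(\epsilon)\}$ balls of radius $2\epsilon$ \cite{KL}.

Take $G_t=\epsilon\mathbb B+\sqrt t\,\mathbb H$. The first fact gives
$\Pi_0(G_t^c)\le e^{-t/4}$ for large $t$. Apply the second to
$(\lambda\sqrt t,\lambda\epsilon)$ and rescale. It divides $G_t$ into cells of
diameter at most $6\epsilon$ with
$\log N_t\le\lambda^2t/2+\varphi(\lambda\epsilon)$, for any $\lambda>0$. So the
least number of cells is $e^{o(t)}$, and Assumption \ref{as:unb} holds for every
$P$.

Now make Assumption \ref{as:fin}, and suppose $\E X_1^2<\infty$. Suppose also
that the prior charges every $L^2(P)$ neighborhood of
$\theta_*=\E[X_1|X_{1-k}^0]$. Write $\delta=\theta-\theta_*$,
$\varepsilon=X_1-\theta_*$ and $\xi=-\log r_1(\theta_*)$. Then
\[
-\log r_1(\theta)=\xi+\delta^2/2-\delta\varepsilon,
\]
so $h(\theta)=\E\xi+\E\delta^2/2$ and $h(\Theta)=\E\xi$. If $\delta_b$ is $\delta$
truncated to $[-b,b]$, then
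\[
-\log r_1(\theta)\ge\xi+\delta_b^2/2-\delta_b\varepsilon-2\varepsilon^2\one\{|\varepsilon|>b\}.
\]
The right side is at most the integrable variable $|\xi|+b^2+b|\varepsilon|$. So,
as $M\to\infty$, uniformly in $\theta$,
\[
h_M(\theta)\ge h(\Theta)+\E\delta_b^2/2-2\E[\varepsilon^2;|\varepsilon|>b]-o(1).
\]
For $A=\{\theta:P(|\theta-\theta_*|>\eta)>\eta\}$, letting $b\to\infty$ gives
$h_*(A)\ge h(\Theta)+\eta^3/2$. By Theorem \ref{thm:unb},
$\limsup t^{-1}\log\Pi_t(A)\le-\eta^3/2$. The posterior thus finds the best
$k$-lag predictor exponentially fast, although the data need not be Gaussian,
Markov or mixing.

\paragraph{Markov chains of all orders.}
Let $\Xi$ be finite, and let $P$ be absolutely regular with entropy rate $h_P$.
This includes the even process used in \cite{Shalizi}. As there, suppose that
$h(\Theta)=0$, and that chains of order above
$k_t=\lfloor\log t/(h_P+\eta)\rfloor$ have prior mass at most $e^{-\beta t}$ for
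large $t$. No lower bound on the transition probabilities is imposed.

Let $C_n$ be the set of pasts whose last $j$ symbols have probability at least
$e^{-j(h_P+\eta/2)}$ for all $j\ge n$. The Shannon-McMillan-Breiman theorem for
the reversed process gives $P(C_n)\to1$. For large $t$, the pasts in $C_n$ have at
most $t^\gamma$ different suffixes of length $k_t$, where
$\gamma=(h_P+\eta/2)/(h_P+\eta)<1$. Discretizing the transition probabilities
after these suffixes gives $\log N_t=O(t^\gamma)$. So Assumption \ref{as:unb}
holds.

Since $\min\{-\log r,M\}\ge2(1-\sqrt r)-2e^{-M/2}$, the set
\[
A=\Big\{\theta:\E\int\Big(\sqrt{f_\theta(x|X_{-\infty}^0)}-\sqrt{p(x|X_{-\infty}^0)}\Big)^2d\mu(x)>\delta\Big\}
\]
has $h_*(A)\ge\delta$. By Theorem \ref{thm:unb},
$\limsup t^{-1}\log\Pi_t(A)\le-\delta$. No mixing rate is needed, whereas the
verification in \cite{Shalizi} uses $\psi$-mixing.

\end{document}
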